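# Sampling inequalities and the minimax risk of learning the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine, up to one logarithmic factor, the minimax risk of recovering a function from its values at $m$ fixed inputs in Gaussian noise. The function lies in a ball of the space generated by an arbitrary compact, continuously parameterized family of kernels, and the error is measured in an arbitrary bounded seminorm. The risk agrees with the cost of the best sampling inequality within a factor $O(\log m)$, or $O(\sqrt{\log m})$ for a Hilbertian seminorm, and both orders are sharp for this comparison. Hence learning the kernel is minimax within these factors once its data term is suitably chosen, and so is least squares with a suitable convex penalty. These choices depend on the problem, and we do not claim that they can be computed efficiently. For the maximal error at $M$ points, the largest possible ratio of the linear to the nonlinear minimax risk has order $\log\log M$.

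## 1 Introduction

The subject of this paper is the accuracy with which a function can be learned when its kernel is only known to lie in a convex set $\mathcal K$. Micchelli and Pontil [11] studied the variational problem

$$\min\{q(I_{\mathbf x}f,\|f\|_K^2): f\in\mathcal H_K,\ K\in\mathcal K\},\tag{1.1}$$

where $I_{\mathbf x}f$ is the vector of values of $f$ at $m$ inputs. They identified it with regularization in a Banach space and proposed the study of its error. Their function $q$ need not be differentiable, nor a sum over the inputs. We show that this freedom makes (1.1) nearly optimal among all estimators, over a ball of that space, for every family of kernels and every bounded error seminorm.

Optimality has been approached from several directions. In machine learning, error bounds are available for Gaussian families [22], and fast or minimax rates for finite families under spectral and incoherence conditions [9, 20]. In approximation theory, where the noise is bounded and adversarial, one modulus of continuity gives the optimal error within a factor of two for every balanced convex class and every norm [12], and regularization is optimal in Hilbert spaces [10].

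In statistics, where the noise is random, the known results are narrower. Donoho [4] settled the case of one linear functional. Linear estimators are nearly minimax when the class and the loss have a quadratic structure [5, 7]. For the Euclidean error at the inputs themselves, the minimax risk over a bounded convex set is given by its local entropy [15]; see also [16]. Constrained least squares can miss that risk [2, 17]. Closest to the present work is the polyhedral estimate of Juditsky and Nemirovski [8]. Its risk bound applies to general convex classes and norms, but it was shown to be nearly optimal only for particular geometries. Our contribution is a lower bound which requires no geometric assumption beyond convexity and symmetry. To our knowledge, no such bound was available.

In Section 2 we state the main result, whose proof is deferred to Section 6. Section 3 treats the maximal error at finitely many points, and Section 4 the square loss. In Section 5 we show that the logarithm in the main result cannot be removed. Section 7 lists some open questions.

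We remark that the lower bound does not come from a packing. We replace a random function by its posterior mean, observe the result with fresh noise, and repeat. Convexity keeps us in the class. Each step moves the function by at most twice the minimax risk on average and, for a suitable starting point, at least halves the size of its data vector.

## 2 Main result

We write $\mathbb N_m=\{1,\dots,m\}$, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm. The letter $\xi$ denotes a standard Gaussian vector in $\mathbb R^m$. In bounds, $c$ and $C$ are positive absolute constants.

### 2.1 The space generated by a family of kernels

Let $\Theta$ be a compact Hausdorff space and let $\mathcal G=\{G(\theta):\theta\in\Theta\}$ be positive semi-definite kernels on a set $\mathcal X$, with $G(\theta)(x,t)$ continuous in $\theta$. Let $\mathcal K(\mathcal G)$ consist of the kernels $\int G(\theta)\,dp(\theta)$, where $p$ is a probability measure. On the union $\mathcal B$ of their reproducing kernel Hilbert spaces put

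$$\|f\|_{\mathcal G}:=\inf\{\|f\|_K: K\in\mathcal K(\mathcal G),\ f\in\mathcal H_K\}.$$

The standard inequality $\|f+f'\|^2_{\alpha K+(1-\alpha)K'}\le\|f\|_K^2/\alpha+\|f'\|_{K'}^2/(1-\alpha)$ shows that $\mathcal B$ is a normed linear space. The functional $f\mapsto\sum_ja_jf(t_j)$ has dual norm

$$\max_{\theta\in\Theta}\Big(\sum_{i,j}a_ia_jG(\theta)(t_i,t_j)\Big)^{1/2}.\tag{2.1}$$

Fix inputs $\mathbf x=(x_j:j\in\mathbb N_m)$, with Gram matrices $G_{\mathbf x}(\theta)$. The image under $I_{\mathbf x}$ of the unit ball of $\mathcal B$ contains the convex hull of the compact set $\{G_{\mathbf x}(\theta)^{1/2}u:\theta\in\Theta,\ \|u\|\le1\}$. By (2.1) the two sets have the same support function, so they coincide. In particular, the image is compact. By Carathéodory's theorem, each vector in $I_{\mathbf x}\mathcal B$ has an interpolant of least norm, and this norm is attained by a kernel with at most $m+1$ atoms, as in [11].

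### 2.2 Sampling inequalities and the minimax risk

Fix $\rho,\sigma>0$. An unknown function $f$ in the ball $F:=\{f\in\mathcal B:\|f\|_{\mathcal G}\le\rho\}$ is observed through

$$y=I_{\mathbf x}f+\sigma\xi .$$

The error is measured by a seminorm $\|\cdot\|_E$ on $\mathcal B$ which is bounded on $F$. Subject to this condition, it may be an $L^2$ norm under the distribution of future inputs, a uniform norm, or a norm of derivatives. We call it *Hilbertian* if it comes from a positive semi-definite bilinear form. The minimax risk is

$$r:=\inf_\delta\ \sup_{f\in F}\ \big(\mathbb E\|\delta(y)-f\|_E^2\big)^{1/2},$$

where $\delta:\mathbb R^m\to\mathcal B$ ranges over the maps such that $\|\delta(\cdot)-f\|_E$ is Borel for each $f$.

**Definition 2.1.** *A number $\mu\ge0$ and a seminorm $N$ on $\mathbb R^m$ form an admissible pair if*

$$\|f\|_E\le\mu\|f\|_{\mathcal G}+N(I_{\mathbf x}f),\qquad f\in\mathcal B.\tag{2.2}$$

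*The cost of the pair is $\rho\mu+\sigma\,\mathbb EN(\xi)$. We denote by $\omega$ the least cost of an admissible pair.*

In scattered data approximation, bounds such as (2.2) are called sampling inequalities; see [14]. The Lipschitz constant of a seminorm $N$ is at most $\sqrt{\pi/2}\,\mathbb EN(\xi)$. Hence the least cost is attained, by the Arzelà–Ascoli theorem, and the Gaussian Poincaré inequality gives

$$\big(\mathbb EN(\xi)^2\big)^{1/2}\le2\,\mathbb EN(\xi).\tag{2.3}$$

Let $\lambda$ be the largest eigenvalue of any of the matrices $G_{\mathbf x}(\theta)$. The main result says that (2.2), which mentions no estimator, determines the minimax risk up to a logarithm.

**Theorem 2.1.** *In the setting above, let $n\ge0$ be an integer with $4^n\ge\min\{m,\ 4\rho^2\lambda/\sigma^2\}$. Then*

$$\frac r4\le\omega\le(8n+12)\,r.$$

*If $\|\cdot\|_E$ is Hilbertian, then $\omega\le4\sqrt{n+8}\;r$. If $\|f\|_E=\max_{i\in\mathbb N_M}|\ell_i(f)|$ for linear functionals $\ell_i$, the conclusions also hold for every integer $n\geq 0$ with $4^n\ge2\log(2M)$.*

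To an admissible pair we associate the following case of (1.1):

$$\min\{N(y-I_{\mathbf x}f)+\mu\|f\|_K: f\in\mathcal H_K,\ K\in\mathcal K(\mathcal G)\}.\tag{2.4}$$

By Section 2.1, it has a solution whose kernel has at most $m+1$ atoms. When solutions are selected arbitrarily, expectations of their errors are to be read as outer expectations.

**Corollary 2.1.** *Let $(\mu,N)$ have cost $\omega$. For every $f\in F$, any solution $\hat f$ of (2.4) satisfies*

$$\big(\mathbb E\|\hat f-f\|_E^2\big)^{1/2}\le4\omega\le C\,r\log(m+1).$$

*For a Hilbertian error, $\log(m+1)$ may be replaced by its square root.*

This rests on the deterministic bound

$$\|\hat f-f\|_E\le2\mu\|f\|_{\mathcal G}+2N(y-I_{\mathbf x}f),\qquad f\in\mathcal B,\tag{2.5}$$

which is proved in Section 6 for every admissible pair. It also lets us give the data term a special form and relax the assumption on the noise.

**Corollary 2.2.** *There is an admissible pair with $N(z)=\sup_{j\ge1}|(u_j,z)|$ and $\|u_j\|\le C\omega/(\sigma\sqrt{\log(j+1)})$ which has the following property. Let $y=I_{\mathbf x}f+\sigma\zeta$, where $f\in F$ and $\mathbb P(|(u,\zeta)|>s)\le2e^{-s^2/2}$ for all unit vectors $u$ and all $s>0$. Then any solution of (2.4) has root mean square error at most $C\omega$.*

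**Proof.** Let $(\mu,N_0)$ have cost $\omega$. Talagrand's theorem [21] states that any seminorm $N_0$ on $\mathbb R^m$ is dominated by $N=\sup_j|(u_j,\cdot)|$ for some vectors with $\|u_j\|\le C\,\mathbb EN_0(\xi)/\sqrt{\log(j+1)}$. The pair $(\mu,N)$ is admissible. A union bound gives $\mathbb P(\sigma N(\zeta)>Cs\omega)\le2\sum_j(j+1)^{-s^2/2}$. Integrate this for $s\ge2$ and apply (2.5). ∎

This estimator is a penalized form of the polyhedral estimate of [8], with a threshold that varies from one contrast $u_j$ to the next.

The orders in Theorem 2.1 are the best possible.

**Theorem 2.2.** *For all sufficiently large $m$ there are a finite family of positive definite kernels on $m$ inputs and two seminorms with the following properties when $\rho=\sigma=1$. For the first, $r\le7$ and $\omega\ge c\log m$. The second is Hilbertian, and for it $r\le7$ and $\omega\ge c\sqrt{\log m}$.*

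We prove Theorem 2.2 in Section 5, after two applications.

## 3 A practical example: finitely many test points

Let $t_1,\dots,t_M\in\mathcal X$ and $\|f\|_E=\max_i|f(t_i)|$. A *linear estimator* predicts $f(t_i)$ by $(a_i,y)$, with $a_i\in\mathbb R^m$. Let $r_{\rm lin}$ be the infimum, over such estimators, of the worst root mean square error on $F$.

For $M=1$, the ratio $r_{\rm lin}/r$ is bounded [4]. Applying this fact at each point, with a union bound, gives $O(\sqrt{\log M})$. The true order is much smaller, but it is not constant.

**Corollary 3.1.** *For every family of kernels, all inputs and all test points,*

$$r_{\rm lin}\le C\,r\log\log(M+2).$$

*For all sufficiently large $M$ there is an instance with $r\le7$ and $r_{\rm lin}\ge c\log\log M$.*

**Proof.** We first show that $\omega/2\le r_{\rm lin}\le2\omega$. Let $(\mu,N)$ be admissible. By the Hahn–Banach theorem, the functional $(f,I_{\mathbf x}f)\mapsto f(t_i)$ extends to a functional on $\mathcal B\times\mathbb R^m$ dominated by $(f,z)\mapsto\mu\|f\|_{\mathcal G}+N(z)$. So there is $a_i$ with

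$$|(a_i,z)|\le N(z),\qquad |f(t_i)-(a_i,I_{\mathbf x}f)|\le\mu\|f\|_{\mathcal G}.$$

With (2.3), this gives $r_{\rm lin}\le2\omega$.

Conversely, let a linear estimator have risk $R$, and set $N(z)=\max_i|(a_i,z)|$. By Jensen's inequality its bias on $F$ is at most $R$, so $(R/\rho,N)$ is admissible. Its risk at $f=0$ gives $\sigma\mathbb EN(\xi)\le R$. Thus $\omega\le2R$.

The first claim now follows from the last sentence of Theorem 2.1. For the second, take the first seminorm of Theorem 2.2 with $m=\lfloor\log_5M\rfloor$. Its dual ball has a $\frac12$-net with at most $5^m$ elements. So there are functionals $\ell_1,\dots,\ell_M$ with $\frac12\|f\|_E\le\max_i|\ell_i(f)|\le\|f\|_E$. Adjoin points $t_i$ to $\mathcal X$ and extend every function by $f(t_i)=\ell_i(f)$, and every kernel in the same way in each variable. The norm $\|\cdot\|_{\mathcal G}$ is unchanged. For the maximal error at these points we obtain $r\le7$ and $\omega\ge\frac c2\log m$. ∎

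The proof also shows that $\omega$ is here the value of a finite dimensional convex problem. By (2.1),

$$\omega=\min_{a_1,\dots,a_M}\Big\{\rho\max_{i,\theta}P_\theta(t_i,a_i)+\sigma\,\mathbb E\max_i|(a_i,\xi)|\Big\},$$

where $P_\theta(t,a)^2=G(\theta)(t,t)-2(a,I_{\mathbf x}G(\theta)(t,\cdot))+(a,G_{\mathbf x}(\theta)a)$.

## 4 Regularization with the square loss

The usual square loss cannot take the place of the data term in Corollary 2.1. The following example is of a known type; compare the ellipsoids in [17].

**Example 1.** Let $\mathcal X=\mathbb N_m$, let $\mathcal G$ consist of the single kernel $K=\mathrm{diag}(m^{1/3},1,\dots,1)$, and take $\|f\|_E=\|f\|$ and $\rho=\sigma=1$. Since $\|f\|\le\|f\|_K+|f(1)|$, we have $\omega\le2$. Now minimize $\|y-f\|^2+\mu\|f\|_K^2$. If $\mu\ge m^{1/3}$, the bias at $(m^{1/6},0,\dots,0)$ is at least $m^{1/6}/2$. Otherwise the root mean square error at $0$ is at least $\sqrt{m-1}/(1+m^{1/3})$. Every $\mu$ therefore loses a factor of at least $c\,m^{1/6}$.

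The square loss can be retained if the penalty is changed instead.

**Theorem 4.1.** *In the setting of Section 2 there is a lower semi-continuous convex function $R:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ such that*

$$\min\{\tfrac12\|y-I_{\mathbf x}f\|^2+R(I_{\mathbf x}f):f\in F\}\tag{4.1}$$

*has a solution for every $y$, and any solution has root mean square error at most $4\omega$ on $F$.*

We rescale so that $\sigma=1$ and write $D=I_{\mathbf x}F$. Let $\mathcal P$ be the set of $1$-Lipschitz maps $\Phi:\mathbb R^m\to D$ which are gradients of convex functions. It is convex, and compact for locally uniform convergence.

We use Caffarelli's contraction theorem [1], in the form stated in [3]. If $e^{-V}$ and $e^{-W}$ are smooth probability densities on $\mathbb R^m$ with finite second moments and $\nabla^2V\preceq I\preceq\nabla^2W$, then a $1$-Lipschitz gradient of a convex function carries the first to the second. Such gradients are related to the convex order in [6].

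**Lemma 4.1.** *Let $z$ be a random point of $D$ with finitely many values, independent of $\xi$, and let $y=z+\xi$. There is $\Phi\in\mathcal P$ such that $y-\Phi(y)$ is standard Gaussian.*

**Proof.** The law $\nu$ of $y$ has a density $p=e^{-V}$, where $V$ is $\frac12\|\cdot\|^2$ minus a convex function. So a $1$-Lipschitz map $T=\nabla\psi$, with $\psi$ convex, carries $\nu$ to the standard Gaussian measure $\gamma$. The function $\varphi=\frac12\|\cdot\|^2-\psi$ is convex, and $\Phi=\nabla\varphi=\mathrm{Id}-T$ is $1$-Lipschitz. It remains to show that $\Phi$ takes its values in $D$.

Fix a unit vector $e$ and $t>0$, and put $b=\max\{(e,z):z\in D\}$. Define

$$\Delta(y)=\varphi(y+te)-\varphi(y),\qquad\Omega=\{y:\Delta(y)>tb+t^2/2\}.$$

On $\Omega$ we have $(\Phi(y),e)>b$, because $\Phi$ is $1$-Lipschitz.

Suppose that $T(y'+te)=T(y)+te$. Convexity gives

$$\psi(y')\ge\psi(y)+(T(y),y'-y),\qquad\psi(y+te)\ge\psi(y'+te)+(T(y)+te,y-y').$$

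Adding these inequalities yields $\Delta(y')\ge\Delta(y)$. Therefore $T^{-1}(T(\Omega)+te)\subseteq\Omega+te$. The set $T(\Omega)$ is $\sigma$-compact, and $p(y+te)\le p(y)\exp(-t(y,e)+tb-t^2/2)$. It follows that

$$\int_\Omega\exp\big(-t(T(y),e)-\tfrac{t^2}2\big)d\nu\le\gamma(T(\Omega)+te)\le\nu(\Omega+te)\le\int_\Omega\exp\big(-t(y,e)+tb-\tfrac{t^2}2\big)d\nu .$$

On $\Omega$ the first integrand is strictly larger than the last. So the open set $\Omega$ is null, and hence empty. Letting $t\to0$ gives $(\Phi(y),e)\le b$ for all $y$. Since $e$ was arbitrary, $\Phi(y)\in D$. ∎

Here and in Section 6 we use Sion's minimax theorem [19]: infimum and supremum may be exchanged for a separately continuous convex–concave function on a product of convex sets, one of which is compact.

**Proof of Theorem 4.1.** Let $(\mu,N)$ have cost $\omega$. For $z\in D$, the quantity

$$L(\Phi,z)=\mathbb E\,N\big(z+\xi-\Phi(z+\xi)\big)^2$$

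is convex and continuous in $\Phi\in\mathcal P$. By Lemma 4.1, for each finitely supported distribution of $z$, some $\Phi$ makes its average equal to $\mathbb EN(\xi)^2$. The minimax theorem gives a single $\Phi=\nabla\varphi\in\mathcal P$ with $L(\Phi,z)\le\mathbb EN(\xi)^2$ for all $z\in D$.

Set $R=\varphi^*-\frac12\|\cdot\|^2$, where $\varphi^*$ is the convex conjugate. As $\nabla\varphi$ is $1$-Lipschitz, $R$ is convex, and $\Phi(y)$ is the unique minimizer of $\frac12\|y-\cdot\|^2+R$ [13]. Since $\Phi(y)\in D$, the solutions of (4.1) are the functions $\hat f\in F$ with $I_{\mathbf x}\hat f=\Phi(y)$. By (2.2),

$$\|\hat f-f\|_E\le2\rho\mu+N(\xi)+N(y-\Phi(y)).$$

The root mean square of the right hand side is at most $4\omega$, by (2.3). ∎

## 5 The logarithm is necessary

In this section we prove Theorem 2.2. The kernels are indexed by words with $J$ letters, and each letter is written in a subspace which depends on the preceding letters. The energy found in these subspaces reveals the earlier letters. An estimator can use this information, whereas a sampling inequality cannot. We need a standard fact.

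**Lemma 5.1.** *Let $n$ and $1/\epsilon$ be positive integers and let $T\le e^n$. There are $T$ linear isometries from $\mathbb R^n$ into $\mathbb R^d$, $d=64n/\epsilon^2$, such that $\|U^\top U'\|\le\epsilon$ for any two of them.*

**Proof.** Choose the isometries independently and uniformly. For unit vectors $a,b$ we have $\mathbb P(|(Ua,U'b)|>\epsilon/2)\le2e^{-d\epsilon^2/8}=2e^{-8n}$. It suffices to exclude these events for $a,b$ in a $\frac14$-net with at most $9^n$ points. This is possible because $T^2\,81^ne^{-8n}<1$. ∎

**The kernels.** Let $A\ge2^{10}$ be an absolute integer constant, fixed below, and let $J$ be large. Put $\eta=2^{-10J}$ and $n_i=A^{J+i}$ for $0\le i<J$.

A *word of level $i$* is a sequence $(s_0,\dots,s_{i-1})$ with $s_l\in\{-1,1\}^{n_l}$, and $w|k$ denotes the prefix of $w$ of level $k$. Let $\Theta$ be the set of words of level $J$. The shorter words, including the empty one, are called *nodes*. There are at most $e^{n_i/A}$ nodes of level $i$.

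For $0\le k\le i<J$ we always write $t=i-k$, and we put $d_{ik}=256\cdot4^tn_i$. Lemma 5.1 provides two families of isometries:

- $U_{w,k}:\mathbb R^{n_i}\to\mathbb R^{d_{ik}}$, for $w$ of level $i$, with $\|U_{w,k}^\top U_{w',k}\|\le2^{-t-1}$ when $w\ne w'$;
- $V_{v,i}:\mathbb R^{d_{ik}}\to H_{ik}:=\mathbb R^{64d_{ik}/\eta^2}$, for $v$ of level $k$, with $\|V_{v,i}^\top V_{v',i}\|\le\eta$ when $v\ne v'$.

The orthogonal sum of the spaces $H_{ik}$ has dimension at most $e^{CJ}$. Given a large $m$, we take $J=\lfloor(\log m)/C\rfloor$ and regard this sum as a coordinate subspace of $\mathbb R^m$. We write $f_{ik}$ for the component of $f\in\mathbb R^m$ in $H_{ik}$.

For $\theta=(s_0,\dots,s_{J-1})$ define a vector $h_\theta$ in this subspace, and a kernel on $\mathcal X=\mathbb N_m$, by

$$(h_\theta)_{ik}=2^{-t}\,V_{\theta|k,i}\,U_{\theta|i,k}\,s_i,\qquad G(\theta)=h_\theta h_\theta^\top+\eta^2I.$$

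All points of $\mathcal X$ are inputs, and $\rho=\sigma=1$. Then $h_\theta\in F$, and by the Cauchy–Schwarz inequality every $f\in F$ has the form

$$f=\sum_\theta\alpha_\theta h_\theta+f^0,\qquad\sum_\theta|\alpha_\theta|\le1,\quad\|f^0\|\le\eta.\tag{5.1}$$

For $w$ of level $i$ let $W_w=V_{w,i}U_{w,i}$. The two seminorms are

$$\|f\|_{E_1}=\max_{\theta}\sum_{i<J}n_i^{-1/2}\|W_{\theta|i}^\top f_{ii}\|,\qquad\|f\|_{E_2}=\Big(\sum_{i<J}n_i^{-1}\|f_{ii}\|^2\Big)^{1/2}.$$

**The lower bound for $\omega$.** The component of $h_\theta$ in $\bigoplus_kH_{ik}$ is $\kappa_iM_{\theta|i}s_i$, where $M_{\theta|i}$ is an isometry and $\kappa_i^2=\sum_{t\le i}4^{-t}\le4/3$. Let $\xi_i$ be the component of $\xi$ in that space. Define a random word $\theta$ recursively by $s_i=\mathrm{sign}(M_{\theta|i}^\top\xi_i)$.

The event that $\theta$ equals a given word is a product of events for the separate vectors $\xi_i$. Hence $\mathbb E[\xi_i\mid\theta]=\sqrt{2/\pi}\,M_{\theta|i}s_i$. So $h_\theta=\mathbb E[Q\xi\mid\theta]$ for a fixed diagonal matrix $Q$ with entries in $[0,3/2]$.

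The vector $\frac32\xi$ is distributed as $Q\xi$ plus an independent centered Gaussian vector. Two applications of Jensen's inequality give $\mathbb EN(h_\theta)\le\frac32\mathbb EN(\xi)$ for every seminorm $N$. Also $\|h_\theta\|_{E_1}\ge J$ and $\|h_\theta\|_{E_2}=\sqrt J$. Averaging (2.2) at $h_\theta$, we get $\omega\ge\frac23J$ for the first seminorm and $\omega\ge\frac23\sqrt J$ for the second.

**Detection of nodes.** Fix $f$ as in (5.1). For $w$ of level $i$ put

$$p_w=\sum_{\theta|i=w}|\alpha_\theta|,\qquad b_w=n_i^{-1/2}\sum_{\theta|i=w}\alpha_\theta s_i,$$

the latter only for $i<J$. Then $\|b_w\|\le p_w$, and the numbers $p_w$ on each level sum to at most one. For $v$ of level $k\le i$,

$$V_{v,i}^\top f_{ik}=2^{-t}\sqrt{n_i}\,\Big(\sum_{w|k=v}U_{w,k}b_w+e_{v,i}\Big),\qquad\|e_{v,i}\|\le2\eta,\tag{5.2}$$

where $w$ runs over level $i$. Put $\lambda_{v,i}=\|V_{v,i}^\top f_{ik}\|^2$ and $\tau_{ik}=2^{-4t-5}n_i$. We record two consequences of (5.2).

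(a) If some $w$ in the sum has $\|b_w\|\ge2^{-t}$, then $\lambda_{v,i}\ge2\tau_{ik}$. Indeed, applying $U_{w,k}^\top$ shows that the bracket has norm at least $2^{-t}-2^{-t-1}-2\eta\ge2^{-t-2}$.

(b) If $p_v<2^{-J-4}$, then the bracket has norm at most $2^{-t-3}$, so $\lambda_{v,i}\le\tau_{ik}/2$.

The test $(v,i)$ *fires* if $\|V_{v,i}^\top y_{ik}\|^2-d_{ik}\ge\tau_{ik}$. It *errs* if it fires while $\lambda_{v,i}\le\tau_{ik}/2$, or fails to fire while $\lambda_{v,i}\ge2\tau_{ik}$.

The test statistic is the sum of $\lambda_{v,i}$, a centered normal variable of variance $4\lambda_{v,i}$, and a centered chi-square variable with $d_{ik}$ degrees of freedom. Since $\tau_{ik}\le d_{ik}$, the usual tail bounds show that the test errs with probability at most $2\exp(-c\,\tau_{ik}^2/d_{ik})$. Moreover,

$$\tau_{ik}^2/d_{ik}=2^{-10t-18}n_i\ge2^{-18}n_k .$$

So this probability is at most $2e^{-c_1n_k}$, with $c_1$ independent of $A$. We fix $A\ge2/c_1$. By a union bound, the event $\mathcal E$ that no test errs has probability at least $1-2J^2e^{-c_1n_0/2}$.

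Let $S$ consist of the nodes $v$ for which some test $(v,i)$ fires, together with their prefixes. If $S$ has more than $2^{J+4}$ nodes on some level, replace it by the empty set. Let $S^*$ be the nonrandom set of nodes with $p_v\ge2^{-J-4}$. It is closed under prefixes and has at most $2^{J+4}$ nodes on each level. By (b), on $\mathcal E$ no replacement occurs and $S\subseteq S^*$.

**The estimator.** For $w\in S$ of level $i$, project $n_i^{-1/2}W_w^\top y_{ii}$ orthogonally onto the span of the letters $s$ with $(w,s)\in S$. Let $\hat b_w$ be the point of the unit ball nearest to the result. Put $\hat b_w=0$ for $w\notin S$. Define $\hat f_{ii}=\sqrt{n_i}\sum_wW_w\hat b_w$, and set all other components of $\hat f$ to zero.

Write $\Delta_w=\|\hat b_w-b_w\|$. These numbers always sum to at most $2^{J+5}$ on each level. Since $\|W_w^\top W_{w'}\|\le\eta$ for distinct nodes of one level,

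$$\|\hat f-f\|_{E_1}\le1+\max_\theta\sum_i\Delta_{\theta|i},\qquad\|\hat f-f\|_{E_2}\le1+\Big(\sum_w\Delta_w^2\Big)^{1/2}.\tag{5.3}$$

Assume that $\mathcal E$ occurs. For $w\in S$, equation (5.2) with $t=0$ gives

$$\Delta_w\le\sum_{s:\,(w,s)\notin S}p_{(w,s)}+2\eta+Z_w .$$

Here $Z_w$ is the norm of the projection of $n_i^{-1/2}W_w^\top\xi_{ii}$ onto the nonrandom span of the letters $s$ with $(w,s)\in S^*$. As $w$ ranges over $S$, none of the words $(w,s)\notin S$ is a prefix of another, so their masses sum to at most one. Therefore

$$\sum_{w\in S}\Delta_w\le2+Z,\qquad Z:=\sum_{w\in S^*}Z_w,\qquad(\mathbb EZ^2)^{1/2}\le J2^{J+4}\big(2^{J+4}/n_0\big)^{1/2}\le1 .$$

Next let $w\notin S$ be a node, let $v$ be its shortest prefix outside $S$, and let $t$ be the difference of their levels. No test at $v$ fires, so (a) gives $\Delta_w=\|b_w\|\le\min\{2^{-t},p_w\}$. Along any one word, these terms sum to at most $2$. The sum of their squares over all nodes is at most $\sum_v\sum_t2^{-t}p_v\le2$, since no such $v$ is a prefix of another.

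By (5.3), both errors are at most $5+Z$ on $\mathcal E$. Off $\mathcal E$ they are at most $1+J2^{J+5}$. The bound on the probability of $\mathcal E$ now gives $r\le7$ for large $J$. This proves Theorem 2.2. ∎

## 6 Proof of the main result

The proof of Theorem 2.1 has two parts. We begin with the inequality $r\le4\omega$.

Let $(\mu,N)$ be admissible and let $\hat f$ solve (2.4). By (2.2) and the triangle inequality,

$$\|\hat f-f\|_E\le\big[\mu\|\hat f\|_{\mathcal G}+N(y-I_{\mathbf x}\hat f)\big]+\big[\mu\|f\|_{\mathcal G}+N(y-I_{\mathbf x}f)\big].$$

The first bracket does not exceed the second, which proves (2.5). With (2.3), this gives the first inequality of Corollary 2.1. If $y$ is first rounded to a fine grid, the estimator becomes measurable and the bound changes by an arbitrarily small amount. Hence $r\le4\omega$.

The second part is the upper bound for $\omega$. We write $\mathcal I$ for mutual information. A probability measure with mean $a$ has relative entropy at least $\|a\|^2/2$ with respect to the standard Gaussian measure. So, for a standard Gaussian vector $g$ and any random variable $Y$,

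$$\mathbb E\,\|\mathbb E[g\mid Y]\|^2\le2\,\mathcal I(g;Y).\tag{6.1}$$

This inequality is well known; see [18] for a related use. The next lemma contains the main idea.

**Lemma 6.1.** *Let $g$ be standard Gaussian in $\mathbb R^m$, and let $Y$ be a random variable with finitely many values on the same probability space. Let $h$ be a function of $Y$ with values in $F$, and let $n\ge0$ be an integer, such that*

$$I_{\mathbf x}h=\frac\sigma2\,\mathbb E[g\mid Y],\qquad\mathbb E\,\|\mathbb E[g\mid Y]\|^2\le4^n.$$

*Then $\mathbb E\|h\|_E\le(2n+3)r$. In the Hilbertian case, $\mathbb E\|h\|_E\le\sqrt{n+8}\;r$.*

**Proof.** Fix $r'>r$ and an estimator $\delta$ whose risk on $F$ is at most $r'$. Put $Y_0=Y$ and $h_0=h$. With fresh independent standard Gaussian vectors $\xi_j$, define

$$Y_{j+1}=I_{\mathbf x}h_j+\sigma\xi_j,\qquad h_{j+1}=\mathbb E[h_j\mid Y_{j+1}].$$

Every $h_j$ lies in the convex hull of the finitely many values of $h$, and hence in $F$. Given $Y_j$, the vectors $g$ and $Y_{j+1}$ are independent. By induction,

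$$I_{\mathbf x}h_j=\frac\sigma2\,\mathbb E[g\mid Y_j].$$

Let $s_j=\mathbb E\|\mathbb E[g\mid Y_j]\|^2$. We apply (6.1), the data processing inequality, and the bound on mutual information obtained by comparing the conditional law of $Y_{j+1}$ with the law of $\sigma\xi_j$. This gives

$$s_{j+1}\le2\,\mathcal I(g;Y_{j+1})\le2\,\mathcal I(Y_j;Y_{j+1})\le\frac{\mathbb E\|I_{\mathbf x}h_j\|^2}{\sigma^2}=\frac{s_j}4 .$$

Thus $s_n\le1$.

On the other hand, $\mathbb E\|h_j-\delta(Y_{j+1})\|_E^2\le r'^2$, because $h_j\in F$. By the conditional Jensen inequality, $\mathbb E\|h_{j+1}-\delta(Y_{j+1})\|_E\le r'$. Therefore

$$\mathbb E\|h_j-h_{j+1}\|_E\le2r'.\tag{6.2}$$

In the Hilbertian case the posterior mean minimizes the expected squared error, and so

$$\mathbb E\|h_j\|_E^2-\mathbb E\|h_{j+1}\|_E^2=\mathbb E\|h_j-h_{j+1}\|_E^2\le r'^2.\tag{6.3}$$

It remains to bound $h_n$. Let $f\in F$ with $\|I_{\mathbf x}f\|\le\sigma/2$. The pointwise minimum of the densities of $y$ under $f$ and under $-f$ has integral at least the probability that a standard normal variable exceeds $\frac12$ in absolute value, which is more than $\frac12$. Integrating

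$$2\|f\|_E\le\|\delta(y)-f\|_E+\|\delta(y)+f\|_E$$

against this minimum gives $\|f\|_E\le2r'$. By scaling,

$$\|f\|_E\le2r'\max\{1,\,2\|I_{\mathbf x}f\|/\sigma\},\qquad f\in F.$$

Consequently $\mathbb E\|h_n\|_E^2\le4r'^2(1+s_n)\le8r'^2$. We sum (6.2), respectively (6.3), over $j<n$ and let $r'$ decrease to $r$. ∎

We now use duality to produce a function $h$ to which the lemma applies. Write $\|f\|_E=\sup_{\ell\in\Lambda}\ell(f)$, where $\Lambda=-\Lambda$ is a set of bounded linear functionals on $\mathcal B$. In the last case of the theorem we take $\Lambda=\{\pm\ell_i:i\in\mathbb N_M\}$. For $\ell\in\Lambda$ and $a\in\mathbb R^m$ put

$$\beta(\ell,a)=\sup_{f\in F}\{\ell(f)-(a,I_{\mathbf x}f)\}\ge0 .$$

Let $\kappa=4n+6$, or $\kappa=2\sqrt{n+8}$ in the Hilbertian case. For a nonempty finite symmetric set $\Lambda_0\subseteq\Lambda$ we claim that

$$v:=\inf_{a:\Lambda_0\to\mathbb R^m}\ \mathbb E\max_{\ell\in\Lambda_0}\{\beta(\ell,a_\ell)+\sigma(a_\ell,g)\}\le\kappa r.\tag{6.4}$$

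The expectation in (6.4) is the maximum of

$$\mathbb E\sum_{\ell\in\Lambda_0}p_\ell(g)\{\beta(\ell,a_\ell)+\sigma(a_\ell,g)\}$$

over measurable functions $p_\ell\ge0$ with $\sum_\ell p_\ell=1$. These families form a convex weak\*-compact set in $(L^\infty)^{\Lambda_0}$. The expression is affine and weak\*-continuous in $p$, and convex and continuous in $a$. By the minimax theorem, there is one family $p$ for which its infimum over $a$ equals $v$.

Let $Y$ take the value $\ell$ with conditional probability $p_\ell(g)$. Put $\pi_\ell=\mathbb P(Y=\ell)$ and $c_\ell=\mathbb E[g\mid Y=\ell]$, discarding the indices with $\pi_\ell=0$. Then

$$v=\sum_\ell\pi_\ell v_\ell,\qquad v_\ell:=\inf_{a\in\mathbb R^m}\{\beta(\ell,a)+\sigma(a,c_\ell)\}.$$

Jensen's inequality in (6.4) gives $v\ge0$, so every $v_\ell$ is finite.

Consider the bounded, symmetric, convex set $Z_\ell=\{(I_{\mathbf x}f,\ell(f)):f\in F\}\subseteq\mathbb R^{m+1}$. A second application of the minimax theorem gives

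$$v_\ell=\inf_a\max_{(z,s)\in\overline{Z_\ell}}\{s+(a,\sigma c_\ell-z)\}=\max\{s:(\sigma c_\ell,s)\in\overline{Z_\ell}\}.$$

The origin lies in the relative interior of $Z_\ell$, so $\frac12\overline{Z_\ell}\subseteq Z_\ell$. Hence there is $f_\ell\in F$ with

$$I_{\mathbf x}f_\ell=\frac\sigma2c_\ell,\qquad\ell(f_\ell)=\frac{v_\ell}2 .$$

The random function $h=f_Y$ satisfies $I_{\mathbf x}h=\frac\sigma2\mathbb E[g\mid Y]$ and $v\le2\,\mathbb E\|h\|_E$.

The quantity $\mathbb E\|\mathbb E[g\mid Y]\|^2$ is at most $m$, by Jensen's inequality. It is at most $4\rho^2\lambda/\sigma^2$, because $\|I_{\mathbf x}f\|\le\rho\sqrt\lambda$ on $F$. By (6.1) it is also at most $2\log|\Lambda_0|$. So under either hypothesis of the theorem it is at most $4^n$, and Lemma 6.1 proves (6.4).

Finally, we pass from (6.4) to a sampling inequality. Let $0<\epsilon<1$. Using Jensen's inequality for the first bound below and $\beta\ge0$ for the second, we obtain a map $a$ on $\Lambda_0$ with

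$$\max_{\ell\in\Lambda_0}\beta(\ell,a_\ell)\le\kappa r+\epsilon,\qquad\sigma\,\mathbb E\max_{\ell\in\Lambda_0}(a_\ell,g)\le\kappa r+\epsilon.\tag{6.5}$$

Both bounds persist when $a_\ell$ is replaced by $(a_\ell-a_{-\ell})/2$, so we may take $a$ to be odd. Then $\|a_\ell\|\le\sqrt{\pi/2}\,(\kappa r+1)/\sigma$.

The odd maps from $\Lambda$ into the ball of this radius form a compact set in the product topology. The conditions (6.5), indexed by $\Lambda_0$ and $\epsilon$, define closed subsets with the finite intersection property. So a single odd map $a$ satisfies all of them.

Define $N(z)=\sup_{\ell\in\Lambda}(a_\ell,z)$ and $\mu=\kappa r/\rho$. Then $N$ is a seminorm. Its supremum can be taken over a countable set, so monotone convergence gives $\sigma\mathbb EN(\xi)\le\kappa r$. For all $\ell\in\Lambda$ and $f\in\mathcal B$,

$$\ell(f)\le\mu\|f\|_{\mathcal G}+(a_\ell,I_{\mathbf x}f)\le\mu\|f\|_{\mathcal G}+N(I_{\mathbf x}f).$$

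Thus $(\mu,N)$ is admissible and $\omega\le2\kappa r$. This completes the proofs of Theorem 2.1 and Corollary 2.1. ∎

## 7 Summary

For fixed inputs and Gaussian noise, the best sampling inequality determines the minimax risk over a ball of $\mathcal B$ within a factor $O(\log m)$, or $O(\sqrt{\log m})$ for Hilbertian errors, and both factors are sharp. The same inequality supplies a data term with which learning the kernel comes within these factors of the minimax risk.

The proof in Section 6 uses only that $\mathcal B$ is a normed space and that $I_{\mathbf x}$ is a bounded linear map into $\mathbb R^m$, of norm $\sqrt\lambda$, with approximate minimizers in place of exact ones. Theorem 2.1 therefore holds for every linear inverse problem with $m$ such Gaussian observations, over the ball of any normed space and for any bounded error seminorm.

Several questions remain. Theorem 2.2 shows that $\omega$ can exceed $r$ by a logarithm, but it does not show that the best estimator of the form (2.4) or (4.1) must lose this factor. The optimal data term depends on the kernels, the inputs, the error seminorm and the ratio $\rho/\sigma$, and it would be valuable to know when it can be computed efficiently. For random inputs our results apply conditionally, so the least favorable function may depend on the inputs; we have not treated the smaller risk in which the function is chosen first. Finally, we do not know whether Theorem 2.1 extends to convex classes which are not symmetric.
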